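\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mle}{\hat\theta}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf The Price of an $O(n^{-3/2})$ Generalization Error: An Integral Test for Regular Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
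\maketitle

\begin{abstract}
The generalization error of an estimator is the expected difference between its in-sample and out-of-sample log-likelihood. For maximum likelihood it has order $1/n$, and Information-Corrected Estimation was proposed as a way to reduce it to $O(n^{-3/2})$. We determine what such a reduction costs for arbitrary estimators, in regular models of fixed dimension $p$ with a compact convex parameter space. Let $a_n\ge1$ be nondecreasing with $a_n=n^{o(1)}$. An estimator with excess risk $O(a_n^2\log n/n)$ at every parameter and generalization error $O(n^{-3/2})$ at Lebesgue almost every parameter exists if and only if $\sum_n 1/(na_n)<\infty$. The critical risk is therefore $(\log n)^3/n$. When the series converges, rounding the maximum likelihood estimate makes the error smaller than every power of $1/n$, even under misspecification, provided the quasi-true parameter avoids a null set. For the weaker goal of an $o(1/n)$ error almost everywhere, the critical risk is $(\log n)^2/n$. If the risk bound is also required only almost everywhere, the critical power of the logarithm for an $O(n^{-1-\alpha})$ error, $0<\alpha<1/2$, is $3$ when $p=1$ and $2$ when $p\ge2$.
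\end{abstract}

\section{Introduction}

Akaike \cite{Akaike} found that the maximum likelihood estimator (MLE) of a correctly specified model with $p$ parameters scores better on its $n$ training points than on new data, by about $p/n$ in expected log-likelihood per observation. Takeuchi \cite{Takeuchi} showed that under misspecification $p$ is replaced by a trace, $\tr(IJ^{-1})$. Konishi and Kitagawa \cite{KK} extended the calculation to estimators that are smooth functionals of the empirical distribution. In the literature on degrees of freedom the same quantity is called optimism, and is computed as a covariance or a divergence \cite{Stein,Efron}.

Dixon and Ward \cite{DW} call this quantity the generalization error, and they set out to reduce it by changing the estimator. Their Information-Corrected Estimation (ICE) adds Takeuchi's trace to the training objective. Their introduction announces a generalization error of $O(n^{-3/2})$ in place of $O(n^{-1})$. The calculation in their appendix concerns something different, namely the discrepancy that remains after the trace has been added to the training loss. This leaves open whether any accurate estimator attains the announced rate, and whether a still faster rate is possible.

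Accuracy is essential to the question, since a constant estimator has no generalization error. Expansions such as those of \cite{KK} do not answer it, since an estimator need not be smooth. Lower bounds on the cost of algorithmic stability \cite{CJY,CLB} do not answer it either. They constrain the estimator on every data set, which is much more than is needed for a small generalization error at a given distribution. Cheng and Barber \cite{CB} relate training error to prediction error for arbitrary estimators, but in overparameterized linear models and on average over a prior.

This paper answers the question for regular parametric models of fixed dimension. No estimator, ICE included, has both the usual $O(1/n)$ excess risk and an $O(n^{-3/2})$ generalization error on a set of parameters of positive measure. The rate becomes attainable at almost every parameter once a logarithmic factor of accuracy is given up. If the risk bound is to hold at every parameter, an integral test says exactly which factors suffice: $(\log n)^{3+\varepsilon}$ does and $(\log n)^3$ does not. The same price buys every polynomial rate, so the exponent $3/2$ can be improved without limit at no further cost. We also find the critical factor for an $o(1/n)$ error, the trade-off at a single sample size, and a saving that is available only when $p\ge2$.

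Our main construction is rounding, which is an old device. Hammersley \cite{Hammersley} studied the rounded sample mean, and Cover \cite{Cover} used the Borel--Cantelli lemma to obtain procedures that succeed outside a null set of parameters. Randomly shifted rounding is a basic tool of replicable learning \cite{ILPS}, where lower bounds are tied to the surface area of partitions \cite{HIKLY}. Our almost everywhere statements are modeled on Le Cam's theorem on superefficiency \cite{LeCam}.

The main contribution is the matching lower bounds. A small generalization error is a single scalar condition, which can hold through cancellation, so it does not provide a partition on whose cells the estimator is constant. We show that polynomial smallness of this scalar nevertheless spreads over distances of order $\sqrt{\log n/n}$ in the parameter space. We then apply the divergence theorem to the bias of the estimator, at all sample sizes together.

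\section{Preliminaries}

Let $X_1,\dots,X_n$ be independent with distribution $f$. The model is a family of positive densities $g_\theta$, where $\theta$ ranges over a compact convex set $\Theta\subset\R^p$ with nonempty interior $\Theta^\circ$. Write
\[
\ell_n(\theta)=\frac1n\sum_{i=1}^n\log g_\theta(X_i),\qquad \cL(\theta)=\E_f\log g_\theta(X).
\]
Let $\mle$ be a measurable maximizer of $\ell_n$ on $\Theta$, and let $\theta_0=\theta_0(f)$ be the maximizer of $\cL$, the quasi-true parameter. Put $J=-\nabla^2\cL(\theta_0)$, and let $I$ be the covariance matrix of the score at $\theta_0$.

The model is assumed throughout to be \emph{regular} in the sense of Definition \ref{def:reg}, which also defines a regular distribution $f$. In brief, the log-likelihood has three derivatives with an envelope having all moments, $\theta_0$ is unique and interior, and $J$ is positive definite. Examples are the Gaussian model with unknown mean and variance, the latter bounded away from zero, and logistic regression with nondegenerate Gaussian covariates.

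\subsection*{Generalization Error and Excess Risk}

An estimator is any sequence of statistics $T_n$ with values in $\Theta$. It may use auxiliary randomness independent of the data. Its generalization error, defined as in \cite[Section 2]{DW}, and its excess risk are
\[
b_n(f)=\E\,[\ell_n(T_n)-\cL(T_n)],\qquad R_n(f)=\E\,[\cL(\theta_0)-\cL(T_n)].
\]
When $f=g_\theta$ we write $b_n(\theta)$, $R_n(\theta)$ and $\E_\theta$. In that case $\theta_0=\theta$, and $R_n(\theta)$ is the expected Kullback--Leibler divergence from the truth to the fitted model.

Bounds such as $b_n=O(n^{-3/2})$ refer to the absolute value. Their constants may depend on the true distribution unless uniformity is stated. The terms ``null'' and ``almost every'' refer to Lebesgue measure, and $|K|$ is the measure of a set $K$. We take $n\ge4$ and write
\[
w_n=\sqrt{\log n/n}.
\]
A \emph{gauge} is a nondecreasing sequence $a_n\ge1$ with $a_n=n^{o(1)}$.

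\section{Rounded Likelihood Estimation}\label{sec:main}

The following estimator attains the thresholds of this section.

\begin{defn}[Rounded MLE]
For $h>0$ let $[x]_h$ be a nearest point of $h\Z^p$ to $x$, with ties broken by a fixed rule. Let $\Pi$ be the Euclidean projection onto $\Theta$. The rounded MLE with mesh $h$ is $\Pi([\mle]_h)$.
\end{defn}

In this section the mesh is held fixed on each block $2^k\le n<2^{k+1}$. When $\theta_0$ is well inside a cell, the output is nearly deterministic and there is almost no overfitting. A coarser mesh makes this happen for more values of $\theta_0$, but it increases the risk.

\begin{theorem}[Integral Test]\label{thm:test}
Let $a_n$ be a gauge and let $r_n=a_n^2\log n/n$.
\begin{enumerate}
\item[(a)] Suppose that $\sum_n1/(na_n)<\infty$. There are a rounded MLE and a null set $\cN\subset\Theta$ such that $R_n(f)=O(r_n)$ for every regular $f$, and
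\[
b_n(f)=O(n^{-q})\quad\text{for all }q>0
\]
for every regular $f$ with $\theta_0(f)\notin\cN$.
\item[(b)] Suppose that $\sum_n1/(na_n)=\infty$. Let $\alpha>0$ and let $U\subset\Theta^\circ$ be open and nonempty. No estimator satisfies both
\[
R_n(\theta)=O(r_n)\ \text{ for every }\theta\in U
\]
and
\[
b_n(\theta)=O(n^{-1-\alpha})\ \text{ for almost every }\theta\in U.
\]
If the risk bound is uniform on $U$, then $b_n(\theta)=O(n^{-1-\alpha})$ holds only on a null subset of $U$.
\end{enumerate}
\end{theorem}

Thus excess risk $O((\log n)^\kappa/n)$ everywhere is compatible with generalization error $O(n^{-3/2})$ almost everywhere if and only if $\kappa>3$. For the risk $(\log n)^3(\log\log n)^\lambda/n$, the condition is $\lambda>2$.

\subsection*{Smaller Reductions of the Generalization Error}

One might hope to reduce Akaike's constant $p$ by a small amount at little cost. This saves only one of the three logarithms.

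\begin{theorem}[Price of Any Reduction]\label{thm:any}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a_n$ be a gauge with $\sum_n1/(na_n)=\infty$, for instance $a_n=\log n$. For every estimator and almost every $\theta$,
\[
R_n(\theta)=O(a_n^2/n)\quad\Longrightarrow\quad\limsup_{n\to\infty}\,nb_n(\theta)\ge p.
\]
\item[(b)] For each $\kappa>2$ there are a rounded MLE and a null set $\cN$ such that, for every regular $f$, we have $R_n(f)=O((\log n)^\kappa/n)$, and also $nb_n(f)\to0$ if $\theta_0(f)\notin\cN$.
\end{enumerate}
\end{theorem}

Part (a) assumes no uniformity in $\theta$. It shows that ICE and its approximations in \cite{DW}, like all other estimators, can combine excess risk $O(1/n)$ with generalization error $o(1/n)$ only on a null set.

The exceptional sets in the two constructions cannot be removed.

\begin{prop}\label{prop:baire}
If $R_n(\theta)\le n^{-1+o(1)}$ at every point of an open set $U\subset\Theta^\circ$, then $\limsup_n nb_n(\theta)\ge p$ on a dense subset of $U$.
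\end{prop}

These lower bounds use only correctly specified distributions, so they apply to any guarantee over a class that contains the model. For exponential families they also hold near a misspecified distribution, with Takeuchi's constant in place of Akaike's.

\begin{cor}[Misspecified Exponential Families]\label{cor:mis}
Suppose that $\log g_\theta(x)=\theta\cdot Y(x)-\psi(\theta)$. Let $f$ be a regular distribution under which $Y$ has nonsingular covariance and a finite moment generating function near zero. Let $f_t\propto e^{t\cdot Y}f$, with $t$ in a sufficiently small open ball about zero. Then Theorems \ref{thm:test}(b) and \ref{thm:any}(a) hold for the true distributions $f_t$, with quantifiers over $t$ in place of $\theta$, and with $\tr(IJ^{-1})$, evaluated at $f_t$, in place of $p$.
\end{cor}

The constructions are analyzed in Section \ref{app:upper}, and the lower bounds are proved in Section \ref{app:lower}.

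\begin{remark}
The three logarithms have two sources. A polynomially small error requires a margin of order $w_n$ between $\theta_0$ and the cell walls, which accounts for one. The chance of violating this margin must then be summable over the $\log_2 n$ blocks of sample sizes. This multiplies the mesh by about $\log n$ and the risk by about $(\log n)^2$.
\end{remark}

\section{Results at a Single Sample Size}

The first of these effects can be isolated. Fix $\alpha>0$ and a closed cube $Q_0\subset\Theta^\circ$, and let
\[
\pi_n=\frac{|\{\theta\in Q_0:\ |b_n(\theta)|>n^{-1-\alpha}\}|}{|Q_0|}
\]
be the fraction of parameters at which an estimator misses the target rate.

\begin{theorem}[Fraction of Exceptional Parameters]\label{thm:single}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sup_{Q_0}R_n=o(\log n/n)$, then $\pi_n\to1$.
\item[(b)] If $a_n$ is a gauge and $\sup_{Q_0}R_n=O(a_n^2\log n/n)$, then $\liminf_n a_n\pi_n>0$.
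\item[(c)] For every gauge, the rounded MLE with mesh $a_nw_n$ has $\sup_{Q_0}R_n=O(a_n^2\log n/n)$ and $\pi_n=O(1/a_n)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:single}.

\begin{remark}
Theorem \ref{thm:test}(b) does not follow from this result. The exceptional sets at different sample sizes could overlap heavily, so divergence of the sum of their measures is not enough.
\end{remark}

\section{Results for Almost Everywhere Risk Bounds}

Theorem \ref{thm:test} asks for a risk bound at every parameter. If the risk may also misbehave on a null set, the answer depends on the dimension.

\begin{theorem}[Dependence on Dimension]\label{thm:dim}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p=1$, let $\alpha>0$, and let $a_n$ be a gauge with $\sum_n1/(na_n)=\infty$. For every estimator, the set of $\theta$ at which both $R_n(\theta)=O(a_n^2\log n/n)$ and $b_n(\theta)=O(n^{-1-\alpha})$ is null.
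\item[(b)] Let $p\ge2$ and $\kappa>2$. There are an estimator and a constant $C$ such that, for almost every $\theta$,
\[
R_n(\theta)=O\big((\log n)^\kappa/n\big),\qquad b_n(\theta)=O\big(n^{-3/2}(\log n)^C\big).
\]
In the Gaussian location model with identity covariance, the same estimator has $b_n(\theta)=O(n^{-q})$ for all $q$, at almost every $\theta$.
\end{enumerate}
\end{theorem}

The generalization error is essentially the divergence of the map $\theta\mapsto\E_\theta T_n$, divided by $n$. Rounding concentrates this divergence on the cell walls, where the map expands sharply. With a second coordinate available, the expansion across a wall can be canceled by a contraction along it. The estimator is then inaccurate near the wall, but only in a layer much thinner than $w_n$. Section \ref{app:dim} gives the construction, and Table \ref{tab} collects the resulting exponents.

\begin{table}[ht]
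\centering
\begin{tabular}{lccc}
\toprule
Generalization error & Risk bound & \multicolumn{2}{c}{Risk bound almost everywhere}\\
almost everywhere & everywhere & $p=1$ & $p\ge2$\\
\midrule
$o(1/n)$ & 2 & 2 & 2\\
$O(n^{-1-\alpha})$, $0<\alpha<1/2$ & 3 & 3 & 2\\
$O(n^{-1-\alpha})$, $\alpha\ge1/2$ & 3 & 3 & in $[2,3]$\\
\bottomrule
\end{tabular}
\caption{The infimum of the exponents $\kappa$ for which excess risk $O((\log n)^\kappa/n)$ is possible in a regular model. The bottom right entry equals $2$ in the Gaussian location model.}
\label{tab}
\end{table}

\section{Conclusions}

In a regular parametric model, the generalization error rate sought in \cite{DW} is attainable at almost every parameter, and so is every faster polynomial rate. When accuracy is required at every parameter, all of these rates have the same price. That price is given by an integral test, with critical excess risk $(\log n)^3/n$. An estimator that keeps the usual $O(1/n)$ risk retains, almost everywhere and in the sense of the upper limit, at least Akaike's $p/n$.

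In this setting, then, a smaller generalization error on a set of positive measure comes with a worse order of out-of-sample loss. We have not determined the bottom right entry of Table \ref{tab} for general models.

\appendix

\section{Proofs}

\subsection{Regularity Conditions}

\begin{defn}[Regularity]\label{def:reg}
Suppose that $\theta\mapsto\log g_\theta(x)$ is $C^3$ on a neighborhood of $\Theta$ for every $x$. Let $W(x)\ge1$ be a measurable bound, over $\Theta$, for the Euclidean norms of its derivatives of orders one, two and three. A distribution $f$ is regular if:
\begin{enumerate}
\item each $\log g_\theta$ is $f$-integrable, and $\E_fW^q<\infty$ for every $q$;
\item $\cL$ has a unique maximizer $\theta_0$ on $\Theta$, this point lies in $\Theta^\circ$, and $J$ is positive definite.
\end{enumerate}
The model is regular if $g_\theta$ is regular for each $\theta\in\Theta^\circ$, and $\sup_{\theta\in\Theta}\E_\theta W^q<\infty$ for every $q$.
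\end{defn}

Below, $c$ and $C$ denote positive constants that may change from line to line. For regular $f$, Taylor's theorem and compactness give
\begin{equation}\label{eq:quad}
c|t-\theta_0|^2\le\cL(\theta_0)-\cL(t)\le C|t-\theta_0|^2\qquad(t\in\Theta).
\end{equation}
Hence $R_n(f)$ is comparable to $\E|T_n-\theta_0|^2$. For $f=g_\theta$ the constants are uniform over compact subsets of $\Theta^\circ$. Indeed, $\E_\theta\log(g_\theta/g_t)$ and $\E_\theta\nabla^2\log g_t$ are jointly continuous in $(\theta,t)$, by Scheff\'e's lemma and the uniform moment bounds.

Put $D=\ell_n-\cL$ and $\bar W=n^{-1}\sum_iW(X_i)$. For any nonrandom $y\in\Theta$ we have $\E D(y)=0$, so
\begin{equation}\label{eq:center}
b_n(f)=\E[D(T_n)-D(y)],\qquad |D(T_n)-D(y)|\le C\bar W.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $f$ be regular and $q\ge2$. There is $A\ge1$ such that, for all large $n$, the event
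\[
\Omega_n=\Big\{\max_iW(X_i)\le n^{1/4},\ \ \bar W\le A,\ \ \sup_\Theta|\nabla D|+\sup_\Theta|\nabla^2D|\le Aw_n\Big\}
\]
has probability at least $1-n^{-q}$, and
\begin{equation}\label{eq:off}
\E[\bar W^j\one_{\Omega_n^c}]\le C_jn^{-q/2}\qquad(j\ge1).
\end{equation}
These statements are uniform over $f=g_\theta$, $\theta\in\Theta^\circ$. Moreover, for large $n$ we have $|\mle-\theta_0|\le Cw_n$ on $\Omega_n$, and
\begin{equation}\label{eq:mle}
\E|\mle-\theta_0|^2\le C/n,\qquad \Prob\big(|\mle-\theta_0|>x/\sqrt n\big)\le Cx^{-q}+n^{-q}\quad(x>0).
\end{equation}
The statements about $\mle$ are uniform over $f=g_\theta$ with $\theta$ in a compact subset of $\Theta^\circ$.
\end{lemma}

\begin{proof}
The conditions on $W$ follow from Markov's inequality with a high moment. For $\bar W$ we use the Marcinkiewicz--Zygmund bound, by which a centered i.i.d.\ average with all moments has $L^j$ norm $O(n^{-1/2})$ for each $j$.

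Take one entry of $\nabla\log g_t$ or $\nabla^2\log g_t$ and multiply it by $\one\{W\le n^{1/4}\}$. This changes its mean by at most $\E W^5/n$. By Bernstein's inequality, its sample average differs from its mean by more than $Bw_n$ with probability at most
\[
2\exp\Big(-\frac{B^2\log n}{2\E W^2+2Bn^{1/4}w_n}\Big).
\]
Choose $B$ large and take a union bound over a $1/n$-net of $\Theta$ with $O(n^p)$ points. Passing from a point of $\Theta$ to the net changes $\nabla D$ and $\nabla^2D$ by at most $(\bar W+\E W)/n$. This proves the probability bound, and \eqref{eq:off} follows by Cauchy--Schwarz. The distribution $f$ has entered only through the moments of $W$.

On $\Omega_n$, \eqref{eq:quad} and $\ell_n(\mle)\ge\ell_n(\theta_0)$ give
\[
c|\mle-\theta_0|^2\le D(\mle)-D(\theta_0)\le|\nabla D(\theta_0)|\,|\mle-\theta_0|+Aw_n|\mle-\theta_0|^2.
\]
Thus $|\mle-\theta_0|\le C|\nabla D(\theta_0)|$ on $\Omega_n$ for large $n$. The remaining claims follow because $\sqrt n\,\nabla D(\theta_0)$ has bounded moments of every order and $\Theta$ is bounded.
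\end{proof}

\subsection{Proof of the Rates under Rounding}\label{app:upper}

For $2^k\le n<2^{k+1}$ let $T_n=\Pi([\mle]_{h_k})$, where $h_k\to0$, and let $y_k=\Pi([\theta_0]_{h_k})$. Since $\Pi$ is $1$-Lipschitz,
\[
|T_n-\theta_0|\le|\mle-\theta_0|+\sqrt p\,h_k.
\]
Therefore $R_n(f)=O(h_k^2+1/n)$ for every regular $f$. Let $B_k$ be the set of cell walls, that is, of points having some coordinate in $h_k(\Z+\frac12)$. Then
\begin{equation}\label{eq:walls}
|\{\theta\in\Theta:\dist(\theta,B_k)\le x\}|\le Cx/h_k,
\end{equation}
and $T_n=y_k$ whenever $|\mle-\theta_0|<\dist(\theta_0,B_k)$.

\begin{proof}[Proof of Theorem \ref{thm:test}(a)]
Take $h_k=a_{2^k}w_{2^k}$. Then $h_k^2\le2r_n$ on the block, which gives the risk bound. Cauchy condensation gives $\sum_k1/a_{2^k}<\infty$. For each positive integer $j$, apply \eqref{eq:walls} with $x=jw_{2^k}$ and the Borel--Cantelli lemma. Outside a null set $\cN$, which does not depend on $f$, we obtain
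\[
\dist(\theta,B_k)/w_{2^k}\longrightarrow\infty.
\]
Let $\theta_0(f)\notin\cN$ and fix $q$. Since $w_n\le w_{2^k}$, Lemma \ref{lem:conc} shows that $T_n=y_k$ on $\Omega_n$ for all large $n$. By \eqref{eq:center} and \eqref{eq:off}, $|b_n(f)|\le Cn^{-q/2}$. As $q$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}(b)]
Take $h_k=k^{\kappa/2}2^{-k/2}$, which gives the risk bound, and fix $0<\varepsilon<\kappa/2-1$. By \eqref{eq:walls} and Borel--Cantelli, every $\theta_0$ outside a null set satisfies $\dist(\theta_0,B_k)>k^\varepsilon2^{-k/2}$ for large $k$. For such $\theta_0$, \eqref{eq:mle} gives $\Prob(T_n\ne y_k)=O(k^{-q\varepsilon})$. On $\Omega_n$,
\[
|D(T_n)-D(y_k)|\le Cw_n(h_k+w_n)\le Ck^{(\kappa+1)/2}/n.
\]
Hence $n|b_n(f)|\le Ck^{(\kappa+1)/2-q\varepsilon}+Cn^{1-q/2}$, which tends to zero if $q$ is large.
\end{proof}

\subsection{Proof of the Divergence Formula and Local Estimates}

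For an arbitrary estimator and $\theta\in\Theta^\circ$, define
\begin{gather*}
m_n(\theta)=\E_\theta T_n,\qquad v_n(\theta)=m_n(\theta)-\theta,\\
\gamma_n(\theta)=\dv m_n(\theta),\qquad e_n(\theta)=\E_\theta|T_n-\theta|^2.
\end{gather*}
Thus $|v_n|\le e_n^{1/2}$ and $\dv v_n=\gamma_n-p$.

For fixed $n$, the first two derivatives of the joint density $e^{n\ell_n(t)}$ are bounded by a constant times $\bar W^2e^{n\ell_n(t)}$. By Scheff\'e's lemma and the uniform moment bounds, the density and these derivatives are continuous in $t$ as elements of $L^1$. We may therefore differentiate expectations of bounded statistics under the integral sign. It follows that $e_n$ is continuous, that $m_n$ is $C^2$, and that for any fixed vector $y$,
\begin{align}
\gamma_n(t)&=n\,\E_t[(T_n-y)\cdot\nabla\ell_n(t)],\label{eq:d1}\\
\partial_i\partial_jm_n(t)&=n\,\E_t\big[(T_n-y)\,\big(n\,\partial_i\ell_n\,\partial_j\ell_n+\partial_i\partial_j\ell_n\big)(t)\big].\label{eq:d2}
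\end{align}
The same argument shows that under $g_\theta$ the score has mean zero and $I=J$.

The constants in the next three lemmas do not depend on the estimator. The first lemma is a version of the classical covariance formula for optimism \cite{Stein,Efron}.

\begin{lemma}[Divergence Formula]\label{lem:div}
For all large $n$ and all $\theta\in\Theta^\circ$,
\[
|nb_n(\theta)-\gamma_n(\theta)|\le C\big(nw_ne_n(\theta)+1/n\big).
\]
In particular, the difference is at most $n^{-1/2+o(1)}$ if $e_n(\theta)\le n^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:center} with $y=\theta$ and expand $D$ about $\theta$. Since $\nabla D(\theta)=\nabla\ell_n(\theta)$, the linear term has expectation $\gamma_n(\theta)/n$ by \eqref{eq:d1}. The remainder is at most $Aw_n|T_n-\theta|^2$ on $\Omega_n$, and at most $C\bar W$ elsewhere. Apply \eqref{eq:off} with $q=4$.
\end{proof}

\begin{lemma}[Smoothness at Scale $n^{-1/2}$]\label{lem:smooth}
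For all large $n$ and all $\theta,t\in\Theta^\circ$ with $|t-\theta|\le n^{-1/2}$,
\[
|m_n(t)-\theta|+\frac1n|\nabla\gamma_n(t)|\le C\big(e_n(\theta)^{1/2}+1/n\big).
\]
\end{lemma}

\begin{proof}
Take $A$ from Lemma \ref{lem:conc} with $q=4$, and let
\[
\cE=\{\max_iW(X_i)\le n^{1/4},\ \bar W\le A\}.
\]
Then $\Prob_t(\cE^c)\le n^{-4}$. Put $z=t-\theta$, $\xi_i=\nabla\log g_\theta(X_i)$ and $\Lambda=e^{n(\ell_n(t)-\ell_n(\theta))}$. On $\cE$ we have $\log\Lambda\le\sum_iz\cdot\xi_i+A/2$. Since $\E_\theta\xi_1=0$, and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_\theta\big[e^{3z\cdot\xi_1}\one\{W\le n^{1/4}\}\big]\le1+3|z|\,n^{-1/2}\E_\theta W^3+9|z|^2\E_\theta W^2\le1+C/n.
\]
By independence, $\E_\theta[\Lambda^3\one_\cE]\le C$. For any random variable $V\ge0$, H\"older's inequality gives
\begin{align*}
\E_t[|T_n-\theta|V\one_\cE]
&=\E_\theta\big[|T_n-\theta|\cdot V\Lambda^{1/4}\cdot\Lambda^{3/4}\one_\cE\big]\\
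&\le Ce_n(\theta)^{1/2}(\E_tV^4)^{1/4}.
\end{align*}
The contribution of $\cE^c$ is at most $Cn^{-3}(\E_tV^4)^{1/4}$.

Taking $V=1$ bounds $|m_n(t)-\theta|$. Next take $V=n|\nabla\ell_n(t)|^2+\bar W$, whose fourth moment under $\Prob_t$ is bounded. By \eqref{eq:d2} with $y=\theta$, this bounds $|\nabla\gamma_n(t)|/n$.
\end{proof}

The next lemma reaches the longer distance $w_n$, and it is the source of the third logarithm. We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}: if $Q\subset\R^p$ is a convex body, $G\subset Q$ has positive measure, and $P$ is a real polynomial of degree at most $M$, then
\begin{equation}\label{eq:remez}
\sup_Q|P|\le\big(4p|Q|/|G|\big)^M\sup_G|P|.
\end{equation}
Combining \eqref{eq:remez} with Taylor approximation is a standard way to propagate smallness of an analytic function. The function $\gamma_n$ need not be analytic, so we first approximate it by one that is.

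\begin{lemma}[Propagation of Smallness]\label{lem:prop}
Let $0<\beta\le1/4$ and $0<\eta\le1$. There is $c_0>0$ such that the following holds for all large $n$. Let $Q\subset\Theta^\circ$ be a closed cube of side at most $c_0w_n$, and suppose that
\[
G=\{\theta\in Q:\ |\gamma_n(\theta)|\le n^{-\beta},\ \ e_n(\theta)\le n^{-1+\beta/8}\}
\]
has measure at least $\eta|Q|$. Then $\sup_Q|\gamma_n|\le n^{-\beta/8}$.
\end{lemma}

\begin{proof}
Fix $\theta\in G$. Take $A$ from Lemma \ref{lem:conc} with $q=4$, and put
\[
\cE=\{|\nabla\ell_n(\theta)|\le2Aw_n,\ \bar W\le A\}.
\]
If $t\in\Theta^\circ$ and $|t-\theta|\le w_n$, then $\cE$ contains the event $\Omega_n$ belonging to $f=g_t$. Hence $\Prob_t(\cE^c)\le n^{-4}$. For $z\in\mathbb C^p$ define
\begin{align*}
u(z)&=\nabla\ell_n(\theta)\cdot z+\tfrac12z^T\nabla^2\ell_n(\theta)z,\\
F(z)&=n\,\E_\theta\big[\one_\cE\,(T_n-\theta)\cdot\nabla u(z)\,e^{nu(z)}\big].
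\end{align*}
The coefficients of $u$ are bounded on $\cE$, so $F$ is entire. It is real on $\R^p$.

Let $\rho=\beta/(48A)$ and $|z|\le\rho w_n$. On $\cE$,
\[
|\nabla u(z)|\le3Aw_n,\qquad |nu(z)|\le3A\rho\log n=\tfrac{\beta}{16}\log n.
\]
Also $\E_\theta|T_n-\theta|\le n^{-1/2+\beta/16}$. For large $n$ it follows that
\begin{equation}\label{eq:Fbound}
|F(z)|\le3An^{\beta/8}\sqrt{\log n}\le n^{\beta/4}\qquad(|z|\le\rho w_n).
\end{equation}

Suppose in addition that $z$ is real and $t=\theta+z\in\Theta^\circ$. On $\cE$, Taylor's theorem gives
\[
|\nabla\ell_n(t)-\nabla u(z)|\le Aw_n^2,\qquad n|\ell_n(t)-\ell_n(\theta)-u(z)|\le Anw_n^3\le1.
\]
In \eqref{eq:d1} with $y=\theta$, the event $\cE^c$ contributes $O(1/n)$. On $\cE$, change the measure from $\Prob_t$ to $\Prob_\theta$ and use the last display. For large $n$ this gives
\begin{equation}\label{eq:Fapprox}
|\gamma_n(t)-F(z)|\le Cn^{1/2+\beta/8}(w_n^2+nw_n^4)+C/n\le n^{-\beta}.
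\end{equation}

Set $\lambda=4p/\eta$ and $c_0=\rho/(\lambda^2\sqrt p)$, so that $|z|\le\rho w_n/\lambda^2$ on $Q-\theta$. Choose the integer $M$ with $n^{\beta/2}\le\lambda^M<\lambda n^{\beta/2}$, and let $P$ be the Taylor polynomial of $F$ at zero of degree $M$. For $z\in Q-\theta$, apply Cauchy's estimates and \eqref{eq:Fbound} to $\zeta\mapsto F(\zeta z)$ on the disc $|\zeta|\le\lambda^2$. They give
\[
|F(z)-P(z)|\le n^{\beta/4}\sum_{j>M}\lambda^{-2j}\le n^{-3\beta/4}.
\]
Together with \eqref{eq:Fapprox}, this yields $|P|\le3n^{-3\beta/4}$ on $G-\theta$. By \eqref{eq:remez}, $|P|\le3\lambda n^{-\beta/4}$ on $Q-\theta$. Hence $|\gamma_n|\le3\lambda n^{-\beta/4}+2n^{-3\beta/4}$ on $Q$, which is at most $n^{-\beta/8}$ for large $n$.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{app:lower}

The following deterministic lemma combines the information from different sample sizes.

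\begin{lemma}[Summation over Scales]\label{lem:sum}
Let $K\subset\R^p$ be compact with $|K|>0$, and let $d(t)=\dist(t,K)$. Let $s_n$ be a positive constant multiple of either $n^{-1/2}$ or $w_n$. Let $a_n>0$, and fix $\varepsilon,B>0$. Suppose that for all large $n$ there is a $C^1$ vector field $v_n$ on a neighborhood of $\{d\le s_n\}$ such that, on $\{d\le s_n\}$,
\[
|v_n|\le Ba_ns_n,\qquad \dv v_n\le-\varepsilon+Ba_n\,d/s_n.
\]
Then $\sum_n1/(na_n)<\infty$.
\end{lemma}

\begin{proof}
The function $\chi=(1-d^2/s_n^2)_+$ is Lipschitz, has compact support, and equals one on $K$. Almost everywhere, $|\nabla\chi|\le(2d/s_n^2)\one\{d<s_n\}$. Integration by parts gives
\[
\varepsilon|K|\le\varepsilon\int\chi\le\int v_n\cdot\nabla\chi+Ba_n\int\chi\,\frac d{s_n}\le3Ba_n\int_{\{0<d<s_n\}}\frac d{s_n}.
\]
Divide by $na_n$ and sum over $n\ge n_0$, with $n_0$ large. Since $s_n$ is decreasing,
\[
\varepsilon|K|\sum_{n\ge n_0}\frac1{na_n}\le3B\int_{\{0<d<s_{n_0}\}}d(t)\sum_{n\ge n_0:\ s_n>d(t)}\frac1{ns_n}\,dt.
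\]
For both choices of $s_n$ we have $\sum_{4\le n\le N}1/(ns_n)\le C/s_N$. Taking $N$ to be the last index with $s_N>d(t)$ shows that the integrand is at most $C$. The domain of integration is bounded, so the series converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}(a)]
By \eqref{eq:quad} and Lemma \ref{lem:div}, every $\theta\in\Theta^\circ$ at which the implication fails belongs to one of the sets
\[
G_j=\{\theta\in\Theta^\circ:\ e_n(\theta)\le ja_n^2/n\ \text{ and }\ \gamma_n(\theta)\le p-1/j\ \text{ for all }n\ge j\}.
\]
Suppose that some $G_j$ has positive measure. Choose a compact $K\subset G_j$ with $|K|>0$, and put $s_n=n^{-1/2}$. For large $n$ the set $\{d\le s_n\}$ lies in $\Theta^\circ$. Given $t$ in this set, let $\theta$ be a nearest point of $K$. Lemma \ref{lem:smooth}, applied along the segment from $\theta$ to $t$, gives
\[
|v_n(t)|\le Ca_ns_n,\qquad \gamma_n(t)\le p-1/j+Ca_n\,d(t)/s_n.
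\]
Lemma \ref{lem:sum} now contradicts the divergence of the series. Thus every $G_j$ is null. The boundary of the convex set $\Theta$ is also null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(b)]
We first prove the following claim. If $\sup_Ve_n=O(r_n)$ on an open ball $V\subset\Theta^\circ$, then $b_n(\theta)=O(n^{-1-\alpha})$ only on a null subset of $V$.

Suppose otherwise, and put $\beta=\frac12\min(\alpha,\frac12)$. By Lemma \ref{lem:div}, there are an integer $n_1$ and a measurable set $G\subset V$ of positive measure such that
\begin{equation}\label{eq:good}
|\gamma_n(\theta)|\le n^{-\beta},\qquad e_n(\theta)\le Cr_n\le n^{-1+\beta/8}\qquad(\theta\in G,\ n\ge n_1).
\end{equation}
The Lebesgue density theorem and inner regularity provide a compact $K\subset G$ with $|K|>0$, and a number $\delta>0$, with the following property. Every axis-parallel cube $Q$ of side at most $\delta$ centered in $K$ lies in $V$ and satisfies $|G\cap Q|\ge|Q|/2$.

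Apply Lemma \ref{lem:prop} with $\eta=1/2$ to the cubes of side $c_0w_n$ centered in $K$. With $s_n=c_0w_n/2$ we obtain, for all large $n$,
\begin{equation}\label{eq:spread}
|\gamma_n|\le n^{-\beta/8}\le\tfrac12\qquad\text{on }\{d\le s_n\}.
\end{equation}
On this set $\dv v_n=\gamma_n-p\le-1/2$, and $|v_n|\le e_n^{1/2}\le Ca_ns_n$. Lemma \ref{lem:sum} gives $\sum_n1/(na_n)<\infty$. This contradiction proves the claim.

If the risk bound is uniform on $U$, cover $U$ by countably many open balls with closures in $U$, and apply \eqref{eq:quad} and the claim to each.

If the risk bound holds pointwise on $U$, then $U$ is the union over $j$ of the relatively closed sets
\[
\{\theta\in U:\ e_n(\theta)\le jr_n\text{ for all }n\ge4\}.
\]
By Baire's theorem one of them contains a ball. By the claim, $b_n(\theta)=O(n^{-1-\alpha})$ fails almost everywhere in that ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:baire}]
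The sets
\[
F_j=\{\theta\in U:\gamma_n(\theta)\le p-1/j\text{ for all }n\ge j\}
\]
are relatively closed. Suppose that $F_j$ contains a ball, and let $\chi$ be a smooth probability density with compact support in that ball. For $n\ge j$,
\[
1/j\le\int\chi\,(p-\gamma_n)=\int v_n\cdot\nabla\chi.
\]
The right side tends to zero by bounded convergence, a contradiction. Hence each $F_j$ is nowhere dense. By Baire's theorem, $\limsup_n\gamma_n\ge p$ on a dense subset of $U$. Lemma \ref{lem:div} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mis}]
With $f$ as dominating measure, the family $(f_t)$ is itself a regular model on a small closed ball. Write $\E_t$ for expectation under $f_t$. The quasi-true parameter $\tau(t)=\theta_0(f_t)$ solves $\nabla\psi(\tau(t))=\E_tY$. On a small enough ball it is a $C^2$ function with values in $\Theta^\circ$ and Jacobian $J^{-1}I$. Thus $\tau$ and $\dv\tau=\tr(IJ^{-1})$ are Lipschitz there, and $\dv\tau$ is bounded below by a positive constant.

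Now put $m_n(t)=\E_tT_n$, $\gamma_n=\dv m_n$, $v_n=m_n-\tau$ and $e_n(t)=\E_t|T_n-\tau(t)|^2$. As in \eqref{eq:quad}, $R_n(f_t)$ is uniformly comparable to $e_n(t)$. In place of Lemma \ref{lem:div} we have the exact identity
\[
nb_n(f_t)=\E_t\Big[T_n\cdot\sum_i\big(Y(X_i)-\E_tY\big)\Big]=\gamma_n(t).
\]

The proofs of Lemmas \ref{lem:smooth} and \ref{lem:prop} use only the boundedness of $T_n$ and its mean squared distance, at one parameter value $\theta$, from the vector $y$ in \eqref{eq:d1} and \eqref{eq:d2}. They therefore apply to the model $(f_t)$ with $y=\tau(\theta)$. The first term in Lemma \ref{lem:smooth} becomes $|m_n(t)-\tau(\theta)|$.

The proofs of Theorems \ref{thm:any}(a) and \ref{thm:test}(b) now apply with $\dv\tau$ in place of $p$. In the first, the variation of $\tau$ and $\dv\tau$ adds terms of order $d(t)$, which the displayed bounds absorb. In the second, \eqref{eq:spread} gives $\dv v_n\le n^{-\beta/8}-\dv\tau\le-\varepsilon$ for some fixed $\varepsilon>0$.
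\end{proof}

\subsection{Proof of the Bounds at a Single Sample Size}\label{app:single}

\begin{proof}[Proof of Theorem \ref{thm:single}]
In both (a) and (b) we can write $\sup_{Q_0}e_n\le Ca_n^2w_n^2$, where in (a) $a_n$ denotes a sequence tending to zero. Put $\beta=\frac12\min(\alpha,\frac12)$ and fix $\eta\in(0,1)$. By Lemma \ref{lem:div}, for large $n$ every $\theta\in Q_0$ with $|b_n(\theta)|\le n^{-1-\alpha}$ satisfies the two inequalities that define $G$ in Lemma \ref{lem:prop}.

Partition $Q_0$ into congruent cubes of side $s\in[c_0w_n/2,\,c_0w_n]$. Call such a cube $Q$ \emph{bad} if $\sup_Q|\gamma_n|>1/2$, and let $\nu_n$ be the fraction of bad cubes. Lemma \ref{lem:prop} gives $\pi_n\ge(1-\eta)\nu_n$. For every cube of the partition, the divergence theorem gives
\begin{equation}\label{eq:flux}
\Big|\int_Q(p-\gamma_n)\Big|\le2p\,s^{p-1}\sup_Q|v_n|\le C_\eta a_n|Q|.
\end{equation}
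On a cube that is not bad, the integral is at least $|Q|/2$. If $a_n\to0$, all cubes are therefore bad for large $n$. Letting $\eta\to0$ proves (a).

For (b) take $\eta=1/2$. Sum over the cubes, using \eqref{eq:flux} on the bad ones, and apply the divergence theorem on $Q_0$:
\[
\frac{1-\nu_n}2-Ca_n\nu_n\le\frac1{|Q_0|}\int_{Q_0}(p-\gamma_n)=O(a_nw_n)=o(1).
\]
Since $a_n\ge1$, it follows that $\nu_n\ge c/a_n$ for large $n$.

For (c), the risk bound follows as in Section \ref{app:upper}. Take $q>2+2\alpha$ in Lemma \ref{lem:conc}. If $\theta\in Q_0$ is farther than $Cw_n$ from the cell walls, the estimator is constant on $\Omega_n$. Then $|b_n(\theta)|\le Cn^{-q/2}\le n^{-1-\alpha}$ for large $n$, uniformly in such $\theta$. By \eqref{eq:walls}, the remaining parameters have measure $O(1/a_n)$.
\end{proof}

\subsection{Proof of the Dependence on Dimension}\label{app:dim}

\begin{proof}[Proof of Theorem \ref{thm:dim}(a)]
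Suppose that the set is not null. By \eqref{eq:quad} and Lemma \ref{lem:div}, the bounds \eqref{eq:good} hold, for some $C$ and $n_1$, on a measurable set $G\subset\Theta^\circ$ of positive measure. The derivation of \eqref{eq:spread} used only \eqref{eq:good}, so we again obtain a compact set $K\subset G$ of positive measure satisfying \eqref{eq:spread}.

In dimension one, $v_n'=\gamma_n-1$. Hence $-3/2\le v_n'\le-1/2$ on $\{d\le s_n\}$. Integrating from a nearest point of $K$ gives $|v_n|\le Cr_n^{1/2}+3s_n/2\le C'a_ns_n$ on this set. Lemma \ref{lem:sum} yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(b)]
\emph{Construction.} For $2^k\le n<2^{k+1}$ put
\[
\sigma=2^{-k/2},\qquad h=k^{\kappa/2}\sigma,\qquad H=k^3\sigma.
\]
Fix a smooth probability density $\omega$ supported in $[-1,1]$. For $L\in\{h,H\}$ define
\[
\chi_L(x)=\frac L\sigma\sum_{j\in\Z}\omega\Big(\frac{x-jL}\sigma\Big),\qquad S_L(x)=\int_0^x(1-\chi_L).
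\]
The function $\chi_L$ is nonnegative and $L$-periodic with mean one. So $S_L$ is $L$-periodic and $|S_L|\le L$. Define
\[
\phi(x)=x-p\,\big(S_h(x_1),\ \chi_h(x_1)S_H(x_2),\ 0,\dots,0\big),\qquad T_n=\Pi(\phi(\mle)).
\]
Direct differentiation gives
\begin{equation}\label{eq:product}
\dv\phi(x)=p\,\chi_h(x_1)\,\chi_H(x_2).
\end{equation}
Below, $k^C$ denotes a power of $k$ whose exponent depends only on $\kappa$. For large $k$, on all of $\R^p$,
\[
|\phi(x)-x|\le k^C\sigma,\qquad|\nabla\phi|\le k^C,\qquad|\nabla^2\phi|\le k^C/\sigma.
\]
Moreover $|\phi(x)-x|\le ph$ whenever $\dist(x_1,h\Z)>\sigma$.

Fix $0<\varepsilon<\kappa/2-1$. By Borel--Cantelli, almost every $\theta\in\Theta^\circ$ satisfies, for all large $k$,
\begin{equation}\label{eq:avoid}
\dist(\theta_1,h\Z)>2k^\varepsilon\sigma,\qquad\dist(\theta_2,H\Z)>k\sigma.
\end{equation}
Fix such a $\theta$.

\emph{Risk.} By the first part of \eqref{eq:avoid}, and by \eqref{eq:mle} with $q$ large,
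\[
e_n(\theta)\le C\Big(\frac1n+h^2+k^C\sigma^2\,\Prob_\theta\big(|\mle-\theta|>k^\varepsilon\sigma\big)\Big)=O(h^2).
\]
This is the required risk bound.

\emph{Generalization error.} Let $\xi_i=\nabla\log g_\theta(X_i)$ and $Z=\theta+J^{-1}\nabla\ell_n(\theta)$. Take $q\ge4$ in Lemma \ref{lem:conc}. On $\Omega_n$, for large $n$, both $\mle$ and $\phi(\mle)$ lie in $\Theta^\circ$. Expanding $\nabla\ell_n(\mle)=0$ about $\theta$ gives $|\mle-Z|\le Cw_n^2$, so $|T_n-\phi(Z)|\le k^Cw_n^2$ on $\Omega_n$. Elsewhere $|T_n-\phi(Z)|\le C\bar W$. By Lemma \ref{lem:div}, \eqref{eq:d1} and \eqref{eq:off},
\[
nb_n(\theta)=\sum_{i=1}^n\E_\theta[\phi(Z)\cdot\xi_i]+O(k^Cn^{-1/2}).
\]
The vector $Z^{(i)}=Z-J^{-1}\xi_i/n$ is independent of $\xi_i$, and $\xi_i$ has mean zero and covariance $J$. Expanding $\phi$ about $Z^{(i)}$ therefore gives
\[
\E_\theta[\phi(Z)\cdot\xi_i]=\frac1n\E_\theta\dv\phi(Z^{(i)})+O\Big(\frac{k^C}{\sigma n^2}\Big).
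\]
Replacing $Z^{(i)}$ by $Z$ adds an error of the same order. Hence
\[
nb_n(\theta)=\E_\theta\dv\phi(Z)+O(k^Cn^{-1/2}).
\]
On $\Omega_n$ we have $|Z-\theta|=O(\sqrt k\,\sigma)$. By \eqref{eq:product} and the second part of \eqref{eq:avoid}, $\dv\phi(Z)=0$ there for large $n$. Thus $\E_\theta\dv\phi(Z)=O(k^Cn^{-q})$, which proves the bound for general models.

\emph{The Gaussian location model.} Here $Z$ is the sample mean, and $b_n(\theta)=\E_\theta[T_n\cdot(Z-\theta)]$ exactly. Also $T_n=\phi(Z)$ on $\Omega_n$ for large $n$. Gaussian integration by parts gives
\[
n\,\E_\theta[\phi(Z)\cdot(Z-\theta)]=\E_\theta\dv\phi(Z).
\]
By \eqref{eq:off}, it follows that $b_n(\theta)=O(n^{-q/2})$ for every $q$.
\end{proof}

\end{document}
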